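\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{mathptmx}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\renewcommand{\bar}{\overline}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\step}[1]{\par\medskip\noindent\emph{Step #1.}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
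\numberwithin{equation}{section}

\begin{document}

\title{Range of validity of the Hopf-Lax formula in the sparse stochastic block model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
We study the mutual information between the communities and the graph in the stochastic block model with bounded average degree. We allow any number of communities, any prior, and any connectivity matrix with positive entries. In disassortative models, the limit of this quantity is given by a variational formula of Hopf-Lax type. We show that this formula is correct if and only if the connectivity matrix has a single positive eigenvalue or the Dirac mass at the prior is an optimizer. In all other cases, the mutual information is strictly larger than predicted. The reason is that, in the presence of a second positive eigenvalue, every non-trivial critical point of the functional has infinitely many directions of ascent. For the assortative two-community model of Dominguez and Mourrat, the formula always fails if the communities have unequal sizes. If they have equal sizes, it starts to fail strictly below the Kesten-Stigum threshold.
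\end{abstract}

\section{Introduction}

\subsection{Informal summary of the main results}

We study the stochastic block model with $q\ge2$ communities. The community of individual $i\le N$ is recorded by a vector $\sigma_i^*$ in the canonical basis $\{e_1,\ldots,e_q\}$ of $\R^q$. These labels are independent, and their common mean $\pi$ has positive coordinates. Throughout the paper, $Q$ is a symmetric $q\times q$ matrix with positive entries. Given the labels and a parameter $t>0$, each pair $i<j$ is linked independently with probability
\begin{equation}\label{e.link}
\frac tN\,\sigma_i^*\cdot Q\sigma_j^*.
\end{equation}
The two-community model of Dominguez and Mourrat \cite{DM1,DM2} corresponds to
\begin{equation}\label{e.two}
\pi=(p,1-p)\qquad\text{and}\qquad Q=\begin{pmatrix}c+\Delta&c-\Delta\\ c-\Delta&c+\Delta\end{pmatrix},\qquad 0<|\Delta|<c.
\end{equation}
It is assortative if $\Delta>0$ and disassortative if $\Delta<0$.

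The mutual information per node between the labels and the graph is an explicit constant minus a free energy $\bar F_N$. The cavity method \cite{DKMZ} relates $\bar F_N$ to a functional $\Par$, the Bethe functional. Its argument is a candidate $\nu$ for the law of the posterior mean of a label. Following \cite{DM2}, we call $\nu$ a critical point if it is a fixed point of the associated belief-propagation map $\Gamma$. For the model \eqref{e.two}, the main result of \cite{DM2} is that the limit free energy is a critical value of $\Par$, provided that an enriched version of $\bar F_N$ converges. The simplest way to sharpen this statement would be to prove the \emph{Hopf-Lax formula}
\begin{equation}\label{e.HL0}
\lim_{N\to+\infty}\bar F_N=\sup_\nu\Par(\nu).
\end{equation}
Our goal is to find all the models for which this can be done.

Coja-Oghlan, Krzakala, Perkins and Zdeborov\'a \cite{CKPZ} proved \eqref{e.HL0} under two balance conditions and a convexity condition called POS. These hold in the symmetric disassortative model. They also hold for the matrices with constant row sums that are negative definite on vectors of zero sum, as used recently in \cite{HLM}. The case of \eqref{e.two} with $\Delta<0$ and arbitrary $p$ was settled in \cite{DM1}. The problem of finding the exact range of validity of \eqref{e.HL0} is raised after \cite[(1.48)]{DM1}.

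The convexity condition fails for assortative models, see for instance the discussion in \cite{MSS}, but this does not by itself invalidate the formula. The only counterexample we know of is \cite[Proposition~7.1]{DM2}. It concerns a bipartite model with four communities, for $t$ close to zero. The two-community case is left open in \cite{DM2}, although for $p=1/2$ the limit has been identified by other means \cite{YP}. A different candidate, of Hopf type, is excluded by the results of \cite{KM}.

There are two situations in which standard arguments give \eqref{e.HL0}. In the first, $Q$ has exactly one positive eigenvalue, which is essentially the notion of antiferromagnetism used in \cite{GSV}. In the second, the supremum is attained at the uninformative measure $\delta_\pi$. Our first main result is that the formula is false in every other case. Thus, if $Q$ has a second positive eigenvalue, then \eqref{e.HL0} is wrong whenever it predicts anything other than $\Par(\delta_\pi)$.

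Our second main result explains this failure. If $Q$ has two or more positive eigenvalues, then at every non-trivial critical point, the Hessian of $\Par$ is positive definite in arbitrarily many directions. This holds even when the critical point is unique and attracts every orbit of $\Gamma$. In particular, outside the trivial case, the critical point in the representation of \cite{DM2} is not even a local maximum when $\Delta>0$.

For invertible $Q$, we make the classification explicit. If $Q$ has a second positive eigenvalue, then the formula fails for every $t>0$, unless $Q$ is positive definite and all communities have the same average degree. This last class contains the symmetric assortative model with any number of communities. For models in this class, the formula holds up to some $t_*>0$ and then predicts a phase transition that does not occur. For two symmetric communities with $0<\Delta\le c/2$, we compute $t_*$ exactly.

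The main difficulty is that the critical points are not explicit. They may be singular and may be carried by a proper subvariety of the simplex, while a perturbation can only remove mass where there is some. We show that the support of a non-trivial critical point always gives access to an analytic curve, and that mass can be moved off this curve in every direction. We then continue the resulting quadratic form to complex values of the curve parameter. A finite number of ascent directions turns out to be incompatible with the singularities of this continuation.

We do not identify the limit free energy in general. Our results also leave open the possibility that it is the maximum of $\Par$ over the critical points only.

\subsection{Precise statement of the main results}

For $x,y\in\CC^q$, we write $x\cdot y:=\sum_sx_sy_s$, with no complex conjugation, and we write $x\odot y$ for the coordinatewise product. Exponentials and powers of vectors are also taken coordinatewise. We set $\one:=(1,\ldots,1)$, $[x]:=\one\cdot x$ and $\widehat x:=x/[x]$. Eigenvalues are counted with multiplicity. We denote by $\Sx$ the simplex of probability vectors in $\R^q$, and by $\M_+$ the finite non-negative measures on $\Sx$, with the topology of weak convergence. We write $\bary(\mu):=\int x\ud\mu(x)$ and
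\begin{equation*}
\M_\pi:=\{\nu\in\M_+\mid\bary(\nu)=\pi\}.
\end{equation*}
This is a compact set of probability measures. We will use the functions
\begin{equation}\label{e.gh}
g(z):=z\log z-z\qquad\text{and}\qquad h(z):=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-s}{1+sz}\ud s.
\end{equation}

As in \cite{DM1,DM2}, we Poissonize the model and enrich it with side information indexed by $\mu\in\M_+$. Given $\sigma^*$, the data $\mathcal D_N^{t,\mu}$ consists of the following independent objects. For each $i<j$, there is a Poisson number $G_{ij}$ of edges with mean \eqref{e.link}. For each $i$, there is a Poisson point process $\Pi_i$ on $\Sx$ with intensity $(\sigma_i^*\cdot Qx)\ud\mu(x)$. If $P_N^*$ denotes the law of $\sigma^*$, then the posterior is proportional to $e^{H_N}\ud P_N^*$, where
\begin{equation*}
H_N(\sigma):=\sum_{i<j}\Big(G_{ij}\log(\sigma_i\cdot Q\sigma_j)-\frac tN\sigma_i\cdot Q\sigma_j\Big)+\sum_{i\le N}\Big(\sum_{x\in\Pi_i}\log(\sigma_i\cdot Qx)-\sigma_i\cdot Q\bary(\mu)\Big).
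\end{equation*}
The free energy is $\bar F_N(t,\mu):=N^{-1}\E\log\int e^{H_N}\ud P_N^*$. Bayes' formula gives
\begin{equation}\label{e.MI}
\frac1NI\big(\sigma^*;\mathcal D_N^{t,\mu}\big)=\frac{t(N-1)}{2N}\E g(\sigma_1^*\cdot Q\sigma_2^*)+\int\E g(\sigma_1^*\cdot Qx)\ud\mu(x)-\bar F_N(t,\mu).
\end{equation}
The Poissonization has no effect in the limit, see Remark~\ref{r.Poisson}.

We let $\psi(\mu):=\bar F_1(0,\mu)$ be the free energy of a single node, and we let $\Gamma(\mu)\in\M_\pi$ be the law of $\E[\sigma_1^*\mid\Pi_1]$. Both are written out in \eqref{e.series}. For signed measures $\alpha,\beta$ and a probability measure $\nu$ on $\Sx$, we set
\begin{gather}
\B(\alpha,\beta):=\iint g(x\cdot Qy)\ud\alpha(x)\ud\beta(y),\\
\Par_{t,\mu}(\nu):=\psi(\mu+t\nu)-\frac t2\B(\nu,\nu),\qquad\Gamma_{t,\mu}(\nu):=\Gamma(\mu+t\nu).
\end{gather}
For the model \eqref{e.two}, after identifying $\Sx$ with $[-1,1]$, this is the functional of \cite{DM2}, and $\Gamma$ is the map in \cite[(1.50)]{DM1}. The Hopf-Lax formula at $(t,\mu)$ is the statement that
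\begin{equation}\label{e.HL}
\lim_{N\to+\infty}\bar F_N(t,\mu)=\sup_{\nu\in\M_\pi}\Par_{t,\mu}(\nu).
\end{equation}
None of our results assumes that the free energy converges.

\begin{theorem}\label{t.main}
Fix $t>0$ and $\mu\in\M_+$. The formula \eqref{e.HL} holds if and only if $Q$ has exactly one positive eigenvalue or $\delta_\pi$ maximizes $\Par_{t,\mu}$ over $\M_\pi$. If neither condition is satisfied, then
\begin{equation}\label{e.strict}
\limsup_{N\to+\infty}\bar F_N(t,\mu)<\sup_{\nu\in\M_\pi}\Par_{t,\mu}(\nu).
\end{equation}
\end{theorem}

By \eqref{e.MI}, the inequality \eqref{e.strict} says that the mutual information exceeds the predicted value by an amount of order $N$.

We call $\nu\in\M_\pi$ \emph{trivial} if $Qx$ is proportional to $Q\pi$ for every $x\in\supp\nu$. When $Q$ is invertible, the only trivial measure is $\delta_\pi$.

\begin{theorem}\label{t.index}
Suppose that $Q$ has at least two positive eigenvalues. Fix $t>0$ and $\mu\in\M_+$, and let $\nu\in\M_\pi$ be a non-trivial fixed point of $\Gamma_{t,\mu}$. For every $k\ge1$, there are $\nu_1,\ldots,\nu_k\in\M_\pi$ such that the function
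\begin{equation}\label{e.slice}
r\mapsto\Par_{t,\mu}\Big(\nu+\sum_{i\le k}r_i(\nu_i-\nu)\Big),\qquad r\in[0,1/k]^k,
\end{equation}
has zero gradient and positive definite Hessian at the origin. In particular, $\nu$ is not a local maximum of $\Par_{t,\mu}$ on $\M_\pi$, even for the total variation distance. If $q=2$, it is still not a local maximum after we fix the integrals of any finite family of bounded measurable functions.
\end{theorem}

For two communities, the moments of $\nu$ represent the multioverlaps of \cite{DM2}. The last assertion thus shows that constraining finitely many multioverlaps does not restore maximality.

\begin{theorem}\label{t.explicit}
Suppose that $Q$ is invertible and has at least two positive eigenvalues.
\begin{enumerate}
\item If $Q$ has a negative eigenvalue, or $Q\pi$ is not a multiple of $\one$, or $\mu$ is not a multiple of $\delta_\pi$, then \eqref{e.strict} holds for every $t>0$.
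\item Suppose that $Q$ is positive definite, $Q\pi=d\one$ and $\mu=0$. Let $\lambda\in(0,1)$ be the second largest eigenvalue of $d^{-1}Q\diag(\pi)$. There exists $t_*$ with
\begin{equation*}
0<t_*<\frac1{d\lambda^2}
\end{equation*}
such that \eqref{e.HL} holds if and only if $t\le t_*$. Moreover, there exists $t'>t_*$ such that $\bar F_N(t,0)$ converges to $\Par_{t,0}(\delta_\pi)=tg(d)/2$ for every $t\le t'$.
\end{enumerate}
\end{theorem}

When $Q\pi=d\one$, a multiple of $\delta_\pi$ carries no information, so nothing is lost by taking $\mu=0$ in the second part. The number $1/(d\lambda^2)$ is the Kesten-Stigum threshold. The right side of \eqref{e.HL} ceases to be linear in $t$ at $t_*$, while the left side stays linear beyond this point.

\begin{proposition}\label{p.two}
Consider the model \eqref{e.two} with $\theta:=\Delta/c\in(0,1)$. If $p\ne1/2$, then \eqref{e.HL} fails for every $t>0$ and $\mu\in\M_+$. If $p=1/2$ and $\mu=0$, then it holds if and only if $t\le t_*$, where
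\begin{equation}\label{e.tstar}
0<ct_*\le\frac{(1+\theta)\log(1+\theta)-\theta}{(1+\theta^2)\log(1+\theta^2)-\theta^2}<\frac1{\theta^2}.
\end{equation}
The middle inequality is an equality when $\theta\le1/2$.
\end{proposition}

For example, take $t=1$, $p=1/2$ and $\Delta=c/2$. The formula is then correct exactly for $c\le h(1/2)/h(1/4)\approx3.74$, whereas the communities can be detected only for $c>4$ \cite{Mas,MNS1,MNS2}. We do not determine $t_*$ for $\theta>1/2$.

\subsection{Organization of the paper}

Section~\ref{s.der} computes the first two derivatives of $\Par_{t,\mu}$. Section~\ref{s.cavity} bounds the free energy from above by a critical value, and gives the lower bound needed in the two cases where \eqref{e.HL} holds. The methods of these two sections are known. The main new argument is in Section~\ref{s.index}, where we prove Theorems~\ref{t.main} and~\ref{t.index}. Theorem~\ref{t.explicit} and Proposition~\ref{p.two} are proved in Section~\ref{s.special}. The letter $C$ denotes a finite constant that does not depend on $N$ and may change from line to line.

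\section{Derivatives of the functional}\label{s.der}

In this section we collect the identities for $\Par_{t,\mu}$ that will be needed later. Given $\mu\in\M_+$ and $x_1,\ldots,x_n\in\Sx$, we set
\begin{equation*}
w(\mu):=\pi\odot e^{-Q\bary(\mu)}\qquad\text{and}\qquad z:=w(\mu)\odot Qx_1\odot\cdots\odot Qx_n.
\end{equation*}
If the points of $\Pi_1$ are listed in random order, then the outcome $\sigma_1^*=e_s$, $\Pi_1=(x_1,\ldots,x_n)$ has density $z_s/n!$ with respect to $\mu^{\otimes n}$. For every continuous function $f$, we therefore have
\begin{equation}\label{e.series}
\psi(\mu)=\sum_{n\ge0}\frac1{n!}\int[z]\log[z]\ud\mu^{\otimes n},\qquad\int f\ud\Gamma(\mu)=\sum_{n\ge0}\frac1{n!}\int[z]f(\widehat z)\ud\mu^{\otimes n}.
\end{equation}
For $\mu$ of bounded mass, the coordinates of $z$ lie between $C^{-n-1}$ and $C^{n+1}$. It follows that $\psi$ and $\Gamma$ are continuous.

We call a signed measure $\alpha$ \emph{centered} if $\bary(\alpha)=0$. Differences of elements of $\M_\pi$ are centered, and linear functions integrate to zero against centered measures. For $m,x\in\Sx$, we define
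\begin{equation*}
T_mx:=\frac{m\odot Qx}{m\cdot Qx}\qquad\text{and}\qquad Q_m:=Q\diag(m)Q,
\end{equation*}
and we write $\B_m$ for the form obtained by replacing $Q$ with $Q_m$ in the definition of $\B$.

\begin{lemma}\label{l.der}
For any $\nu,\nu_1,\ldots,\nu_k\in\M_\pi$, the function \eqref{e.slice} is smooth. If $\alpha,\beta\in\M_\pi-\nu$ and $f$ is continuous, then the directional derivatives at $\nu$ are
\begin{align}
\frac{\mathrm d}{\mathrm dr}\Big|_{r=0}\int f\ud\Gamma_{t,\mu}(\nu+r\alpha)&=t\iint(m\cdot Qx)f(T_mx)\ud\Gamma_{t,\mu}(\nu)(m)\ud\alpha(x),\label{e.dGamma}\\
D\Par_{t,\mu}(\nu;\alpha)&=t\B\big(\Gamma_{t,\mu}(\nu)-\nu,\alpha\big),\label{e.dP}\\
D^2\Par_{t,\mu}(\nu;\alpha,\beta)&=t^2\int\B_m(\alpha,\beta)\ud\Gamma_{t,\mu}(\nu)(m)-t\B(\alpha,\beta).\label{e.d2P}
\end{align}
\end{lemma}

\begin{proof}
A centered perturbation does not change $w(\mu+t\nu)$. The series \eqref{e.series} are thus everywhere convergent power series in the size of the perturbation. Differentiating them amounts to replacing $z$ by $z\odot Qx$ and integrating $x$ against $t\alpha$. With $m=\widehat z$, the vector $z\odot Qx$ has sum $[z]\,m\cdot Qx$ and normalization $T_mx$, which gives \eqref{e.dGamma}. The difference between $[z\odot Qx]\log[z\odot Qx]$ and $[z]g(m\cdot Qx)$ is linear in $x$, which gives \eqref{e.dP}. To obtain \eqref{e.d2P}, we differentiate \eqref{e.dP} using \eqref{e.dGamma}, and we note that
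\begin{equation*}
(m\cdot Qx)\,g(T_mx\cdot Qy)-g(x\cdot Q_my)=-(x\cdot Q_my)\log(m\cdot Qx)
\end{equation*}
is linear in $y$.
\end{proof}

The second part of the next lemma is the usual verification of the convexity condition in \cite{CKPZ,DM1}.

\begin{lemma}\label{l.pos}
\begin{enumerate}
\item Let $\rho\in\M_\pi$, $\alpha:=\rho-\delta_\pi$ and $R(x,y):=(x\cdot Q\pi)(\pi\cdot Qy)/(\pi\cdot Q\pi)$. Then
\begin{equation}\label{e.KL}
\B(\alpha,\alpha)=\iint R(x,y)\,h\Big(\frac{x\cdot Qy}{R(x,y)}-1\Big)\ud\rho(x)\ud\rho(y)\ge0.
\end{equation}
The same identity holds for $\B_m$, with $Q_m$ in place of $Q$.
\item If $Q$ has exactly one positive eigenvalue, then $\B(\alpha,\alpha)\ge0$ for every centered $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $R(x,y)$ and $x\cdot Qy$ integrate to $\pi\cdot Q\pi$. The integral in \eqref{e.KL} is therefore that of $(x\cdot Qy)\log(x\cdot Qy/R(x,y))$, and expanding the logarithm gives $\B(\alpha,\alpha)$. We have only used that $Q$ is symmetric with positive entries, which is also true of $Q_m$.

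For the second part, set $\ell(x):=x\cdot Q\pi/\sqrt{\pi\cdot Q\pi}$. The matrix $Q$ is negative semidefinite on the $Q$-orthogonal complement of $\pi$, so $\ell(x)\ell(y)-x\cdot Qy=Ux\cdot Uy$ for some real matrix $U$. On $\Sx$, the vector $u(x):=Ux/\ell(x)$ has norm less than one, since $x\cdot Qx>0$. Up to terms that are linear in $x$ or linear in $y$, the function $g(x\cdot Qy)$ equals
\begin{equation*}
\ell(x)\ell(y)\,h\big(-u(x)\cdot u(y)\big)=\sum_{n\ge2}\frac{\ell(x)\ell(y)\,(u(x)\cdot u(y))^n}{n(n-1)}.
\end{equation*}
Each summand is a positive semidefinite kernel.
\end{proof}

\begin{lemma}\label{l.trivial}
If $\nu\in\M_\pi$ is trivial, then $\Par_{t,\mu}(\nu)=\Par_{t,\mu}(\delta_\pi)$.
\end{lemma}

\begin{proof}
Write $Qx=\ell(x)Q\pi$ on the support of $\nu$, so that $\int\ell\ud\nu=1$. The function
\begin{equation*}
y\mapsto\int g(y\cdot Qx)\ud(\nu-\delta_\pi)(x)=(y\cdot Q\pi)\int\ell\log\ell\ud\nu
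\end{equation*}
is linear. Since $\Gamma_{t,\mu}(\rho)-\rho$ is centered for every $\rho\in\M_\pi$, the identity \eqref{e.dP} shows that $\Par_{t,\mu}$ is constant on the segment from $\delta_\pi$ to $\nu$.
\end{proof}

\section{Cavity computation and interpolation}\label{s.cavity}

In this section we fix $t>0$ and $\mu\in\M_+$, and we prove two bounds on the free energy.

\begin{proposition}\label{p.upper}
There is a fixed point $\nu\in\M_\pi$ of $\Gamma_{t,\mu}$ such that
\begin{equation*}
\limsup_{N\to+\infty}\bar F_N(t,\mu)\le\Par_{t,\mu}(\nu).
\end{equation*}
\end{proposition}

\begin{proposition}\label{p.lower}
If $\nu\in\M_\pi$ satisfies $\B(\rho-\nu,\rho-\nu)\ge0$ for every $\rho\in\M_\pi$, then
\begin{equation*}
\liminf_{N\to+\infty}\bar F_N(t,\mu)\ge\Par_{t,\mu}(\nu).
\end{equation*}
\end{proposition}

Proposition~\ref{p.upper} is a one-sided version of \cite[Theorem~1.1]{DM2} that needs no convergence assumption. Bounds of this kind were obtained for spin glasses in \cite{CM}. Our proofs follow the approach of \cite{CKPZ}, which combines the Aizenman-Sims-Starr scheme \cite{ASS} with the pinning argument of \cite{Mon}. We give the details because we need the statements for general $Q$ and $\pi$.

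Given $\bar\epsilon\in(0,1]$, we sample $\epsilon$ uniformly in $[0,\bar\epsilon]$ and reveal each label independently with probability $\epsilon$. The value of $\epsilon$ is also observed. We let $Z$ be the integral of $e^{H_N}$ against the prior conditioned on the revealed labels. The difference $\E\log Z-N\bar F_N$ is the mutual information between these labels and $\mathcal D_N^{t,\mu}$, so
\begin{equation}\label{e.pert}
0\le\E\log Z-N\bar F_N(t,\mu)\le\bar\epsilon N\log q.
\end{equation}
We denote by $\langle\cdot\rangle$ the posterior average given all the observations, and we set
\begin{equation*}
x_i:=\langle\sigma_i\rangle,\qquad\nu_N:=\frac1N\sum_{i\le N}\delta_{x_i},\qquad\kappa:=\frac1{N^2}\sum_{i,j\le N}\big|\langle\sigma_i\otimes\sigma_j\rangle-x_i\otimes x_j\big|^2,
\end{equation*}
where $|\cdot|$ is the Euclidean norm. Under $\E\langle\cdot\rangle$, the configuration $\sigma$ has law $P_N^*$, and thus
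\begin{equation}\label{e.mean}
\E|\bary(\nu_N)-\pi|\le\E\Big\langle\Big|\frac1N\sum_{i\le N}\sigma_i-\pi\Big|\Big\rangle\le N^{-1/2}.
\end{equation}
We call $\tau:=t/N$ the edge rate. Increasing it by $\mathrm d\tau$ adds an edge between $i$ and $j$ with conditional probability $\langle\sigma_i\cdot Q\sigma_j\rangle\ud\tau$, and such an edge multiplies $Z$ by $\langle\sigma_i\cdot Q\sigma_j\rangle$. Taking into account the deterministic terms in $H_N$, and arguing in the same way for $\mu$, we find that
\begin{equation}\label{e.dF}
\partial_\tau\E\log Z=\sum_{i<j}\E g(\langle\sigma_i\cdot Q\sigma_j\rangle)\qquad\text{and}\qquad D_\mu(\E\log Z)(\nu)=N\E\B(\nu_N,\nu),
\end{equation}
where the second expression is the derivative in $\mu$ in the direction $\nu$.

\begin{lemma}\label{l.pin}
We have $\E\kappa\le C/(N\bar\epsilon)$, where $C$ depends only on $q$. For every $n\ge1$, there is a constant $C_n$ such that, for every real function $F$ of $\sigma$,
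\begin{equation}\label{e.factor}
\frac1{N^n}\sum_{i_1,\ldots,i_n\le N}\big|\langle F\,\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_n}\rangle-\langle F\rangle\,x_{i_1}\otimes\cdots\otimes x_{i_n}\big|\le C_n\|F\|_\infty\kappa^{1/4}.
\end{equation}
\end{lemma}

\begin{proof}
For fixed $\epsilon$, let $S_i(\epsilon)\in[0,\log q]$ be the entropy of $\sigma_i^*$ given $\mathcal D_N^{t,\mu}$ and the revealed labels other than $i$. Then $-S_i'(\epsilon)$ is the sum over $j\ne i$ of the mutual information between $\sigma_i^*$ and $\sigma_j^*$, given $\mathcal D_N^{t,\mu}$ and the revealed labels other than $i$ and $j$. Conditioning on all the revealed labels multiplies each term by $(1-\epsilon)^2\le1$. Integrating over $\epsilon$ and applying Pinsker's inequality gives the first claim.

The covariance matrix of $\sigma\in\R^{Nq}$ under $\langle\cdot\rangle$ has operator norm at most $N\sqrt\kappa$. The vector $v:=\langle F(\sigma-\langle\sigma\rangle)\rangle$ therefore satisfies
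\begin{equation*}
|v|^2=\big\langle F\,v\cdot(\sigma-\langle\sigma\rangle)\big\rangle\le\|F\|_\infty\,|v|\,N^{1/2}\kappa^{1/4}.
\end{equation*}
By the Cauchy-Schwarz inequality, this gives \eqref{e.factor} for $n=1$. The general case follows by induction, absorbing a coordinate of $\sigma_{i_1}\otimes\cdots\otimes\sigma_{i_{n-1}}$ into $F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.upper}]
We write $A(N,\tau)$ for $\E\log Z$ in the system with $N$ nodes and edge rate $\tau$, and we set $\tau_0:=t/(N+1)$. By \eqref{e.pert} and a Ces\`aro argument, for each $k\ge1$ and $\bar\epsilon=1/k$, we can find $N=N_k\ge k^2$ with
\begin{equation}\label{e.ASS}
A(N+1,\tau_0)-A(N,t/N)\ge\limsup_{M\to+\infty}\bar F_M(t,\mu)-\frac1k.
\end{equation}
All limits below are taken as $k$ tends to infinity. The symbols $\langle\cdot\rangle$, $x_i$, $\nu_N$ and $\kappa$ refer to the reference system with $N$ nodes and edge rate $\tau_0$. By Lemma~\ref{l.pin}, we have $\E\kappa\to0$. The proof has three steps. We compare each term on the left side of \eqref{e.ASS} with $A(N,\tau_0)$, and then we derive the fixed point equation.

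\step{1: adding edges}
For $\tau\in[\tau_0,t/N]$, the system with rate $\tau$ is obtained from the reference system by adding $n$ edges, where $n$ is dominated by a Poisson variable of bounded mean. Its posterior has the form $\langle\,\cdot\,F\rangle/\langle F\rangle$ with $\max F\le C^{n+1}\min F$. By \eqref{e.factor}, we may replace the posterior mean of $\sigma_i\cdot Q\sigma_j$ by $x_i\cdot Qx_j$ in \eqref{e.dF}, at a total cost of $o(N^2)$ uniformly in $\tau$. Integrating in $\tau$ gives
\begin{equation}\label{e.edges}
A(N,t/N)-A(N,\tau_0)=\frac t2\E\B(\nu_N,\nu_N)+o(1).
\end{equation}

\step{2: adding a node}
We add to the reference system a node indexed by $0$, with neighbors $i_1,\ldots,i_n$ and side information $y_1,\ldots,y_l$, both listed in random order. This changes $\log Z$ by at most $C(1+n+l)$. The event that $\sigma_0^*$ is revealed thus contributes $O(\bar\epsilon)$ to the expected change. On the complementary event, define
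\begin{equation*}
\zeta:=w(\mu)\odot Qy_1\odot\cdots\odot Qy_l\odot\Big\langle e^{-\tau_0Q\sum_{i=1}^N\sigma_i}\odot Q\sigma_{i_1}\odot\cdots\odot Q\sigma_{i_n}\Big\rangle.
\end{equation*}
The partition function is multiplied by $[\zeta]$, and the posterior mean of $\sigma_0^*$ is $x_0':=\widehat\zeta$. Given the reference system, the new observations have density $\tau_0^n[\zeta]/(n!\,l!)$ with respect to the product of the counting measure and $\mu^{\otimes l}$. For fixed $n$ and $l$, the bounds \eqref{e.mean} and \eqref{e.factor} show that the expected distance between $\zeta$ and
\begin{equation*}
w(\mu+t\nu_N)\odot Qy_1\odot\cdots\odot Qy_l\odot Qx_{i_1}\odot\cdots\odot Qx_{i_n}
\end{equation*}
tends to zero when averaged uniformly over $i_1,\ldots,i_n$. The coordinates of both vectors lie between $C^{-n-l-1}$ and $C^{n+l+1}$, so we may sum over $n$ and $l$ by dominated convergence. Comparing with \eqref{e.series}, we obtain
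\begin{align}
A(N+1,\tau_0)-A(N,\tau_0)&=\E\psi(\mu+t\nu_N)+o(1),\label{e.node}\\
\E\Psi(\nu_N)f(x_0')&=\E\Psi(\nu_N)\int f\ud\Gamma_{t,\mu}(\nu_N)+o(1),\label{e.marginal}
\end{align}
for every continuous $f$ on $\Sx$ and every continuous $\Psi$ on the probability measures over $\Sx$.

\step{3: the fixed point equation}
Let $\nu_N'$ be the empirical measure of the $N+1$ posterior means in the larger system. In that system, the posterior of $(\sigma_1,\ldots,\sigma_N)$ is again of the form $\langle\,\cdot\,F\rangle/\langle F\rangle$ with $\max F\le C^{n+1}\min F$. By \eqref{e.factor}, the Wasserstein distance between $\nu_N$ and $\nu_N'$ tends to zero in probability. Since the $N+1$ nodes are exchangeable,
\begin{equation*}
\E\Psi(\nu_N')\int f\ud\nu_N'=\E\Psi(\nu_N')f(x_0').
\end{equation*}
We replace $\nu_N'$ by $\nu_N$ on both sides and apply \eqref{e.marginal} with $\Psi(\rho):=\int f\ud(\rho-\Gamma_{t,\mu}(\rho))$. This gives $\E\Psi(\nu_N)^2\to0$. Along a subsequence, $\nu_N$ converges in law to a random measure $\nu_\infty$. Letting $f$ range over a countable dense set, we see that $\nu_\infty$ is almost surely a fixed point of $\Gamma_{t,\mu}$, and in particular belongs to $\M_\pi$. By \eqref{e.ASS}, \eqref{e.edges} and \eqref{e.node}, we have $\limsup\bar F_N(t,\mu)\le\E\Par_{t,\mu}(\nu_\infty)$. Some realization of $\nu_\infty$ therefore has the required properties.
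\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.lower}]
Take $\bar\epsilon=N^{-1/2}$. For $u\in[0,1]$, let $\varphi(u)$ be the value of $N^{-1}\E\log Z$ at the parameters $(ut,\mu+(1-u)t\nu)$. By \eqref{e.pert}, we have $\varphi(0)=\psi(\mu+t\nu)+o(1)$ and $\varphi(1)=\bar F_N(t,\mu)+o(1)$. By \eqref{e.dF} and Lemma~\ref{l.pin}, uniformly in $u$,
\begin{equation*}
\varphi'(u)=\frac t2\E\B(\nu_N-\nu,\nu_N-\nu)-\frac t2\B(\nu,\nu)+o(1).
\end{equation*}
The function $\rho\mapsto\B(\rho-\nu,\rho-\nu)$ is continuous on the compact set of probability measures over $\Sx$, and it is non-negative where $\bary(\rho)=\pi$. By \eqref{e.mean}, the first term on the right side is therefore at least $-o(1)$. It remains to integrate over $u$.
\end{proof}

\begin{remark}\label{r.Poisson}
Replacing the Poisson variables $G_{ij}$ by Bernoulli variables with the same means changes the mutual information by $O(1)$. Indeed, given all the other observations, either type of variable has conditional mutual information
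\begin{equation*}
\frac tN\E\big(\langle g(\sigma_i\cdot Q\sigma_j)\rangle-g(\langle\sigma_i\cdot Q\sigma_j\rangle)\big)+O(N^{-2})
\end{equation*}
with $\sigma^*$, where the brackets denote the posterior given these other observations. One can thus replace the variables one at a time. The enriched model of \cite{DM1,DM2} makes a Poisson number of Bernoulli queries. By Poisson coloring, the positive answers form our data, up to $O(1)$ edges on average. The negative answers form conditionally independent Poisson variables whose law is within relative entropy $O(1)$ of a law that does not depend on $\sigma^*$. For the model \eqref{e.two}, our free energy therefore agrees with theirs up to $o(1)$.
\end{remark}

\section{Directions of ascent at a critical point}\label{s.index}

In this section we prove Theorems~\ref{t.main} and~\ref{t.index}. We say that a real quadratic form has \emph{infinite negative index} if it is negative definite on subspaces of arbitrarily large dimension. This property passes to subspaces of finite codimension. In Section~\ref{ss.kernel}, we establish it for the mixed second derivative of $g(x\cdot Qy)$ along an analytic curve. In Section~\ref{ss.curve}, we extract such a curve from the support of a critical point. In Section~\ref{ss.Hessian}, we transfer the conclusion to the Hessian of $\Par_{t,\mu}$.

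\subsection{A kernel with infinite negative index}\label{ss.kernel}

The next proof uses the classical fact that positivity of an analytic kernel persists under analytic continuation, as in the work of Calabi \cite{Cal}.

\begin{proposition}\label{p.kernel}
Suppose that $Q$ has at least two positive eigenvalues. Let $Y:\CC\to\CC^q$ be entire and real on $\R$, and set $\Phi(u,v):=Y(u)\cdot QY(v)$. Assume that
\begin{equation}\label{e.hyp}
\Phi>0\text{ on }\R^2,\qquad\Phi\text{ has a zero in }\CC^2,\qquad\Phi(u,\cdot)\not\equiv0\text{ for every }u\in\CC.
\end{equation}
Define the matrix-valued kernel
\begin{equation}\label{e.K}
K(u,v):=Q\log\Phi(u,v)+\frac{QY(v)\,(QY(u))^{\mathsf T}}{\Phi(u,v)}.
\end{equation}
For every non-empty open interval $I\subset\R$, the symmetric form
\begin{equation*}
(\xi,\xi')_K:=\sum_{u,v\in I}\xi(u)\cdot K(u,v)\xi'(v)
\end{equation*}
on finitely supported functions $\xi,\xi':I\to\R^q$ has infinite negative index.
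\end{proposition}

\begin{proof}
Fix $u_0\in I$, and let $D$ be the largest open disc centered at $u_0$ such that $\Phi$ does not vanish on $D\times D$. By \eqref{e.hyp}, its radius is positive and finite. By maximality, $\Phi$ has a zero in the closure of $D\times D$. We may assume that $I\subset D$. The functions $\log\Phi$ and $K$ extend holomorphically from $I\times I$ to $D\times D$. We suppose that the conclusion fails, and we deduce in three steps that $\log\Phi$ is bounded on $D\times D$, which is a contradiction.

\step{1: a bounded correction of finite rank}
Take a negative definite subspace of maximal dimension $n\ge0$, with an orthogonal basis $\xi_1,\ldots,\xi_n$ such that $(\xi_j,\xi_j)_K=-1$. By maximality, the form is non-negative on the orthogonal complement of this subspace. Applying this to $\xi+\sum_j(\xi,\xi_j)_K\xi_j$ gives
\begin{equation*}
(\xi,\xi)_K+\sum_{j\le n}(\xi,\xi_j)_K^2\ge0
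\end{equation*}
for every $\xi$. In other words, with $f_j(u):=\sum_vK(u,v)\xi_j(v)$, the kernel
\begin{equation*}
K'(u,v):=K(u,v)+\sum_{j\le n}f_j(u)f_j(v)^{\mathsf T}
\end{equation*}
is positive semidefinite on $I$.

If $u\in\partial D$, then $\Phi(u,\cdot)$ is a uniform limit of zero-free holomorphic functions on $D$, and it is not identically zero. By Hurwitz's theorem, it has no zero in $D$. Hence, for each fixed $v\in I$, the function $\Phi(\cdot,v)$ has no zero on the closed disc. It follows that each $f_j$ is holomorphic and bounded on $D$.

\step{2: continuation of positivity}
Write $K'(u,v)=\sum_{a,b\ge0}K'_{ab}(u-u_0)^a(v-u_0)^b$ on $D\times D$. Derivatives at $u_0$ are limits of finite differences in $I$, so the real symmetric block matrix $(K'_{ab})$ is positive semidefinite. It is then also positive semidefinite as a Hermitian matrix. Summing the series gives
\begin{equation}\label{e.herm}
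\sum_{i,j}\eta_i\cdot K'(u_i,\bar u_j)\,\bar\eta_j\ge0
\end{equation}
for all finite families of points $u_i\in D$ and vectors $\eta_i\in\CC^q$.

\step{3: using the second positive eigenvalue}
Fix a real plane on which $Q$ is positive definite. For every $v\in\CC$, the complexification of this plane contains a vector $\eta_v$ such that
\begin{equation*}
\eta_v\cdot QY(v)=0\qquad\text{and}\qquad\eta_v\cdot Q\bar\eta_v=1.
\end{equation*}
These vectors are bounded uniformly in $v$. By \eqref{e.K},
\begin{equation}\label{e.log}
\eta_v\cdot K(u,v)\,\bar\eta_v=\log\Phi(u,v)\qquad\text{for all }u,v\in D.
\end{equation}
We take $v=\bar u$ and apply \eqref{e.herm} with a single point. Since the $f_j$ are bounded and $f_j(\bar u)=\bar{f_j(u)}$, the number $\log\Phi(u,\bar u)$ is real and bounded below on $D$. It is also bounded above. By \eqref{e.K}, the matrices $K(u,\bar u)$ and $K'(u,\bar u)$ are therefore bounded on $D$. The Cauchy-Schwarz inequality for the form \eqref{e.herm} now shows that $K'$, and thus $K$, is bounded on all of $D\times D$. By \eqref{e.log}, so is $\log\Phi$.
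\end{proof}

\subsection{The support of a critical point}\label{ss.curve}

We fix $t>0$, $\mu\in\M_+$ and a fixed point $\nu$ of $\Gamma_{t,\mu}$, and we write $w:=w(\mu+t\nu)$. Let $\mathcal G$ be the set of products $Qx_1\odot\cdots\odot Qx_n$ with $n\ge0$ and $x_1,\ldots,x_n\in\supp(\mu+t\nu)$, and let
\begin{equation*}
S:=\big\{\widehat{w\odot a}\mid a\in\mathcal G\big\}.
\end{equation*}
The points of $S$ have positive coordinates. The fixed point equation and \eqref{e.series} give the first two of the properties
\begin{equation}\label{e.S}
\nu(S)=1,\qquad S\subset\supp\nu,\qquad T_mx\in S\text{ for all }m,x\in S,
\end{equation}
and the third follows from the second.

\begin{lemma}\label{l.curve}
Suppose that $\nu$ is non-trivial. There are a non-constant vector $a\in\mathcal G$ and an entire curve $Y$, real on $\R$ and satisfying \eqref{e.hyp}, such that $Q(w\odot a^u)$ is a positive multiple of $QY(u)$ for every $u\in\R$.
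\end{lemma}

\begin{proof}
We first choose $a$, and then we remove the zeros of the curve $u\mapsto Q(w\odot a^u)$.

\step{1: choosing $a$}
Call two indices equivalent if every element of $\mathcal G$ takes the same value at both. Choose $a_1,\ldots,a_k\in\mathcal G$ such that each inequivalent pair is separated by one of them. For a large integer $n$, the vector $a:=a_1^n\odot a_2^{n^2}\odot\cdots\odot a_k^{n^k}\in\mathcal G$ separates all inequivalent pairs, because a non-zero polynomial in $n$ has finitely many roots. By Lagrange interpolation, the non-negative integer powers of $a$ span the vectors that are constant on equivalence classes. Hence the vectors
\begin{equation*}
X(u):=w\odot a^u,\qquad u\in\R,
\end{equation*}
span the same real vector space $V$ as $S$. Since $\pi\in V$ and $\nu$ is non-trivial, the space $QV$ has dimension at least two. In particular, $a$ is not constant.

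For $x\in S$ we have $Qx\in\mathcal G$, and thus $w\odot QV\subset V$. Writing $V_\CC$ for the complexification of $V$, we deduce that
\begin{equation}\label{e.nondeg}
\text{if }z\in QV_\CC\text{ and }z\cdot X(v)=0\text{ for every }v\in\R,\text{ then }z=0.
\end{equation}
Indeed, $w\odot\bar z$ belongs to $V_\CC$, so that $\sum_sw_s|z_s|^2=0$.

\step{2: constructing $Y$}
Let $X_0(u)$ be the orthogonal projection of $X(u)$ onto the range of $Q$. The common zeros of the coordinates of $X_0$, counted with multiplicity, are symmetric under conjugation, and none of them is real. By the Weierstrass theorem, there is an entire function $\omega_+$ whose zeros are exactly those in the upper half-plane. We set
\begin{equation*}
\omega(u):=\omega_+(u)\,\bar{\omega_+(\bar u)}\qquad\text{and}\qquad Y:=X_0/\omega.
\end{equation*}
Then $\omega>0$ on $\R$, the curve $Y$ is entire and real on $\R$, and $QX=\omega\,QY$. Moreover, $QY(u)$ is a non-zero element of $QV_\CC$ for every $u\in\CC$. The first condition in \eqref{e.hyp} holds because $Q$ has positive entries. The third follows from \eqref{e.nondeg}.

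Suppose that $\Phi$ has no zero. For every real $v$, the entire function $u\mapsto X(u)\cdot QX(v)$ then has the same zeros as $\omega$, and its order is at most one. By Hadamard's factorization theorem, the ratio
\begin{equation*}
\frac{X(u)\cdot QX(v)}{X(u)\cdot QX(0)}
\end{equation*}
is the exponential of an affine function of $u$. This ratio is positive and bounded for $u\in\R$, so it does not depend on $u$. By \eqref{e.nondeg}, the vector $QX(v)$ is a multiple of $QX(0)$. This contradicts $\dim QV\ge2$.
\end{proof}

\subsection{The Hessian at a critical point}\label{ss.Hessian}

It remains to control the first term in \eqref{e.d2P}. We use the compactness of transfer operators on spaces of holomorphic functions, an idea due to Ruelle \cite{Rue}. The domain we construct is in the spirit of the complex cones of Rugh \cite{Rugh}.

\begin{proof}[Proof of Theorem~\ref{t.index}]
The gradient of \eqref{e.slice} vanishes at the origin by \eqref{e.dP}. The rest of the proof has five steps. We build a function space, identify a linear space $E_0$ of limits of admissible perturbations, and show that $\B$ has infinite negative index on $E_0$. We then pass from $\B$ to the Hessian, and finally treat the case $q=2$.

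\step{1: a space of holomorphic functions}
Let $\mathbb A:=\{z\in\CC^q\mid[z]=1\}$, let $W:=\{\zeta\in\CC\mid2|\im\zeta|\le\re\zeta\}$, and define
\begin{equation*}
\mathcal C:=\{z\in\mathbb A\mid z_r\bar z_s\in W\text{ for all }r,s\le q\}\supset\Sx.
\end{equation*}
For $z\in\mathcal C$, the numbers $z_r\bar z_s$ have non-negative real parts and sum to one. Thus $|z|\le1$, and $\mathcal C$ is compact. Each coordinate $z_r=\sum_sz_r\bar z_s$ lies in $W$, whose half-angle is less than $45$ degrees. Moreover, $(Qz)_r\bar{(Qz)_s}$ is a sum of elements of $W$, at least one of which is a positive real number. For all $x,y\in\mathcal C$ and $r,s\le q$, we therefore have
\begin{equation}\label{e.open}
\re(x\cdot Qy)>0\qquad\text{and}\qquad(Qx)_r\bar{(Qx)_s}\in\operatorname{int}W.
\end{equation}
Let $\Omega$ be the set of points of $\mathbb A$ at distance less than $\epsilon$ from $\mathcal C$, with $\epsilon$ so small that \eqref{e.open} holds on the closure of $\Omega$. For every $m\in\Sx$, the map $T_m$ is then holomorphic on $\Omega$ and sends $\Omega$ into $\mathcal C$.

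Let $\HH$ be the real Hilbert space of square-integrable holomorphic functions $f$ on $\Omega$ with $f(\bar z)=\bar{f(z)}$. We regard signed measures on $\Sx$ as elements of the dual space $\HH^*$. By the Cauchy estimates, the map $x\mapsto\delta_x\in\HH^*$ is continuously differentiable on $\Sx$. The kernel $g(x\cdot Qy)$ is bounded and holomorphic on $\Omega\times\Omega$, so it belongs to $\HH\otimes\HH$. It therefore extends $\B$ to a bounded symmetric form on $\HH^*$. We define an operator on $\HH$ by
\begin{equation*}
\mathcal Lf(x):=t\int(m\cdot Qx)f(T_mx)\ud\nu(m).
\end{equation*}
It satisfies $\|\mathcal Lf\|_\HH\le C\sup_{\mathcal C}|f|$, so it is compact by Montel's theorem. Its adjoint $L$ on $\HH^*$ is compact as well. By \eqref{e.dGamma} and \eqref{e.dP}, the bounded bilinear form
\begin{equation}\label{e.Hess}
\mathsf H(\alpha,\beta):=-t\B\big((1-L)\alpha,\beta\big)
\end{equation}
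coincides with $D^2\Par_{t,\mu}(\nu;\alpha,\beta)$ when $\alpha,\beta\in\M_\pi-\nu$.

\step{2: admissible perturbations}
For $x\in\Sx$ and $\xi\in\R^q$, define $J_{x,\xi}\in\HH^*$ by
\begin{equation*}
J_{x,\xi}f:=\frac{\mathrm d}{\mathrm dr}\Big|_{r=0}[x+r\xi]\,f\big(\widehat{x+r\xi}\big).
\end{equation*}
Let $\mathcal J\subset\HH$ be the space of functions that vanish on $S$ together with their first derivatives. Its annihilator $E\subset\HH^*$ is the closed span of the $J_{x,\xi}$ with $x\in S$ and $\xi\in\R^q$. Let $E_0$ be the subspace of $E$ that annihilates the linear functions. The operator $\mathcal L$ preserves $\mathcal J$ by \eqref{e.S}, and it maps linear functions to linear functions. Hence $LE_0\subset E_0$.

We claim that
\begin{equation}\label{e.dense}
\text{every element of }E_0\text{ is a limit in }\HH^*\text{ of positive multiples of elements of }\M_\pi-\nu.
\end{equation}
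Let $\mathcal A$ be the convex cone of signed measures $\alpha$ on $\Sx$ such that $\alpha+M\nu\ge0$ for some $M>0$. It contains every Dirac mass. Its closure contains $-\delta_x$ for $x\in S$, as one sees by restricting $-\nu$ to small balls around $x$ and normalizing. Since the points of $S$ have positive coordinates, its closure also contains
\begin{equation*}
J_{x,\xi}=\lim_{r\downarrow0}\frac1r\Big([x+r\xi]\,\delta_{\widehat{x+r\xi}}-\delta_x\Big)
\end{equation*}
for all $x\in S$ and $\xi\in\R^q$. As $J_{x,\xi}$ is linear in $\xi$, the closure of $\mathcal A$ contains $E$.

Now let $\alpha_n\in\mathcal A$ converge to $\alpha\in E_0$, so that $b_n:=\bary(\alpha_n)$ tends to zero. With $\epsilon_n:=\max_s|b_{n,s}|/\pi_s$, the measure
\begin{equation*}
\alpha_n+\sum_{s\le q}(\epsilon_n\pi_s-b_{n,s})\delta_{e_s}-\epsilon_n\nu
\end{equation*}
is a centered element of $\mathcal A$, and it still converges to $\alpha$. A centered element of $\mathcal A$ is a positive multiple of an element of $\M_\pi-\nu$, so \eqref{e.dense} holds.

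Second derivatives are symmetric, so \eqref{e.dense} implies that $\mathsf H$ is symmetric on $E_0$. Equivalently,
\begin{equation}\label{e.sym}
\B(L\alpha,\beta)=\B(\alpha,L\beta)\qquad\text{for all }\alpha,\beta\in E_0.
\end{equation}

\step{3: the form $\B$ has infinite negative index on $E_0$}
Let $a$ and $Y$ be as in Lemma~\ref{l.curve}, and set $x(u):=\widehat{w\odot a^u}$. As $\re u$ tends to $+\infty$, the point $x(u)$ converges to a point of $\Sx$, uniformly in $\im u$. It therefore stays in a compact subset of $\Omega$ on some half-plane $\{\re u>M\}$. If $f\in\mathcal J$, then $f(x(u))$ and $\nabla f(x(u))$ are bounded holomorphic functions on this half-plane. They vanish at all large integers, since $x(n)\in S$. The integers violate the Blaschke condition, so both functions vanish identically. It follows that $J_{x(u),\xi}\in E$ for every real $u>M$ and $\xi\in\R^q$.

Let $\xi:(M,+\infty)\to\R^q$ be finitely supported with $\sum_u\xi(u)=0$, and set $\alpha_\xi:=\sum_uJ_{x(u),\xi(u)}$. A linear function $f$ satisfies $J_{x,\eta}f=f(\eta)$, so $\alpha_\xi\in E_0$. We claim that
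\begin{equation}\label{e.isometry}
\B(\alpha_\xi,\alpha_\xi)=(\xi,\xi)_K.
\end{equation}
The functional $J_{x,\eta}$ differentiates the $1$-homogeneous extension of a function. The extension of the kernel of $\B$ that is $1$-homogeneous in each variable is
\begin{equation*}
g(x\cdot Qy)-(x\cdot Qy)\log[x]-(x\cdot Qy)\log[y].
\end{equation*}
Each of the last two terms is linear in one variable and does not contribute. The mixed second derivative of the first term is
\begin{equation*}
Q\log(x\cdot Qy)+\frac{Qy\,(Qx)^{\mathsf T}}{x\cdot Qy}.
\end{equation*}
We have $Qx(u)=\gamma(u)QY(u)$ for some $\gamma(u)>0$. At $(x(u),x(v))$, the matrix above thus equals $K(u,v)+Q(\log\gamma(u)+\log\gamma(v))$. The last term does not contribute because $\sum_u\xi(u)=0$, and \eqref{e.isometry} follows. The constraint on $\xi$ has codimension $q$, so Proposition~\ref{p.kernel} shows that $\B$ has infinite negative index on $E_0$.

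\step{4: from $\B$ to the Hessian}
The restriction of $L$ to $E_0$ is compact. By the Riesz decomposition, there is a closed $L$-invariant subspace $E_1\subset E_0$ of finite codimension on which $L$ has spectral radius less than one. The series
\begin{equation*}
R:=(1-L)^{-1/2}=\sum_{n\ge0}\binom{2n}n4^{-n}L^n
\end{equation*}
converges on $E_1$ and defines an invertible operator. By \eqref{e.sym}, this operator is symmetric for $\B$. For every $\alpha\in E_1$, the definition \eqref{e.Hess} then gives
\begin{equation*}
\mathsf H(R\alpha,R\alpha)=-t\B\big(R(1-L)R\alpha,\alpha\big)=-t\B(\alpha,\alpha).
\end{equation*}
By Step 3, for each $k$ there are $\alpha_1,\ldots,\alpha_k\in E_0$ such that the matrix $(\mathsf H(\alpha_i,\alpha_j))_{i,j\le k}$ is positive definite. This property is stable under small perturbations and positive rescalings of the $\alpha_i$. By \eqref{e.dense}, we may replace each $\alpha_i$ by $\nu_i-\nu$ for some $\nu_i\in\M_\pi$. This proves the assertion about \eqref{e.slice}.

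\step{5: two communities}
Suppose that $q=2$. The signed measures with a bounded density with respect to $\nu$ form a linear subspace of $E$. Since $a$ is not constant, $S$ is an infinite subset of the segment $\Sx$. A function in $\HH$ that vanishes $\nu$-almost everywhere therefore vanishes on $\Sx$, and so belongs to $\mathcal J$. Hence this subspace is dense in $E$. Since $E_0$ is closed and has finite codimension, the centered elements of this subspace are dense in $E_0$. By Step 4, they contain subspaces of arbitrarily large dimension on which $\mathsf H$ is positive definite. One of these contains a non-zero $\alpha$ that annihilates the given finite family of functions. For small $r\ne0$, the measure $\nu+r\alpha$ lies in $\M_\pi$, satisfies the constraints, and has $\Par_{t,\mu}(\nu+r\alpha)>\Par_{t,\mu}(\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Let $\nu$ be the fixed point given by Proposition~\ref{p.upper}, so that
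\begin{equation}\label{e.chain}
\limsup_{N\to+\infty}\bar F_N(t,\mu)\le\Par_{t,\mu}(\nu)\le\sup_{\M_\pi}\Par_{t,\mu}.
\end{equation}
By Lemma~\ref{l.pos}, Proposition~\ref{p.lower} always applies to $\delta_\pi$, and it applies to every element of $\M_\pi$ if $Q$ has exactly one positive eigenvalue. Either condition in the statement therefore implies \eqref{e.HL}.

Suppose that neither condition holds. Since $\pi\cdot Q\pi>0$, the matrix $Q$ then has at least two positive eigenvalues. If $\nu$ is trivial, then the second inequality in \eqref{e.chain} is strict by Lemma~\ref{l.trivial}. If $\nu$ is non-trivial, then it is strict by Theorem~\ref{t.index}.
\end{proof}

\section{The invertible and two-community settings}\label{s.special}

In this section we decide when $\delta_\pi$ is a maximizer. We begin with some identities that hold when $Q\pi=d\one$. In this case, the points of $\Pi_1$ located at $\pi$ carry no information, and
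\begin{equation}\label{e.shift}
\psi(\mu+r\delta_\pi)=\psi(\mu)+rg(d),\qquad\Gamma(r\delta_\pi)=\delta_\pi\qquad\text{for every }r\ge0.
\end{equation}
Replacing $(Q,t)$ by $(Q/d,td)$ does not change the law of the graph or the map $\Gamma_{t,0}$. It shifts $\Par_{t,0}$ on $\M_\pi$, and $\bar F_N(t,0)$ up to $o(1)$, by the same constant. We may thus assume that $d=1$.

For $\rho\in\M_\pi$ and $r\in[0,1]$, we write
\begin{equation*}
\alpha:=\rho-\delta_\pi,\qquad\rho_r:=\delta_\pi+r\alpha,\qquad\mathcal R_t(\rho):=\Par_{t,0}(\rho)-\Par_{t,0}(\delta_\pi).
\end{equation*}
Since $\delta_\pi$ is a fixed point, Lemma~\ref{l.der} and Taylor's formula give
\begin{equation}\label{e.Taylor}
\mathcal R_t(\rho)=t^2\int_0^1(1-r)\int\B_m(\alpha,\alpha)\ud\Gamma(t\rho_r)(m)\ud r-\frac t2\B(\alpha,\alpha).
\end{equation}
We have $Q\pi=Q_\pi\pi=\one$, so \eqref{e.KL} becomes
\begin{equation}\label{e.Bh}
\B(\alpha,\alpha)=\iint h(x\cdot Qy-1)\ud\rho\ud\rho,\qquad\B_\pi(\alpha,\alpha)=\iint h(x\cdot Q_\pi y-1)\ud\rho\ud\rho.
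\end{equation}
By \eqref{e.d2P}, if $\delta_\pi$ maximizes $\Par_{t,0}$, then
\begin{equation}\label{e.necessary}
t\B_\pi(\alpha,\alpha)\le\B(\alpha,\alpha)\qquad\text{for every }\rho\in\M_\pi.
\end{equation}
We will test this inequality on a measure that puts a small mass far from $\pi$. Measures concentrated at an endpoint of the simplex were used in \cite{KM} to disprove the convexity of $\psi$. The last step of the next proof is a version of the robust reconstruction argument of Janson and Mossel \cite{JM}.

\begin{proof}[Proof of Theorem~\ref{t.explicit}]
Step 1 proves the first part, and the other three steps prove the second.

\step{1: necessary conditions}
Suppose that \eqref{e.strict} fails for some $t>0$. By Proposition~\ref{p.upper}, some fixed point maximizes $\Par_{t,\mu}$. By Theorem~\ref{t.index} and the invertibility of $Q$, this fixed point is $\delta_\pi$. The set $S$ in \eqref{e.S} is then a single point, so $Qx$ is a multiple of $\one$ for every $x\in\supp(\mu+t\delta_\pi)$. Hence $Q\pi$ is a multiple of $\one$, and $\mu$ is a multiple of $\delta_\pi$. By \eqref{e.shift}, the measure $\delta_\pi$ also maximizes $\Par_{t,0}$. We normalize $d=1$.

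The hyperplane $\{[\eta]=0\}$ is the $Q$-orthogonal complement of $\pi$. If $Q$ has a negative eigenvalue, then $Q$ is indefinite on this hyperplane. There is then a vector $\eta\ne0$ with $[\eta]=0$, $\eta\cdot Q\eta=0$ and $\pi\pm\eta\in\Sx$. For $\rho=(\delta_{\pi+\eta}+\delta_{\pi-\eta})/2$, the identities \eqref{e.Bh} give $\B(\alpha,\alpha)=0$. They also give $\B_\pi(\alpha,\alpha)>0$, since $\eta\cdot Q_\pi\eta>0$. This contradicts \eqref{e.necessary}.

\step{2: existence of a threshold}
From now on, $Q$ is positive definite and $d=1$. By Theorem~\ref{t.main}, the formula \eqref{e.HL} holds at $(t,0)$ if and only if $\mathcal R_t\le0$ on $\M_\pi$. The set of such $t$ is closed in $(0,+\infty)$. Let $t_1<t_2$ and $r=t_1/t_2$. We have $t_2\rho_r=t_1\rho+(t_2-t_1)\delta_\pi$ and $\B(\delta_\pi,\alpha)=0$, so \eqref{e.shift} gives
\begin{equation*}
\mathcal R_{t_2}(\rho_r)=\mathcal R_{t_1}(\rho)+\frac{t_1(1-r)}2\B(\alpha,\alpha)\ge\mathcal R_{t_1}(\rho).
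\end{equation*}
There is thus $t_*\in[0,+\infty]$ such that \eqref{e.HL} holds if and only if $t\le t_*$.

To see that $t_*>0$, set $f_0(x):=\sum_s(x_s-\pi_s)^2/\pi_s$ and $\chi(\rho):=\int f_0\ud\rho$. A Taylor expansion at $\pi$ shows that every smooth $f$ satisfies
\begin{equation}\label{e.chi}
\Big|\int f\ud\alpha\Big|\le C\|f\|_{C^2(\Sx)}\,\chi(\rho).
\end{equation}
Applying this in each variable gives $\B_m(\alpha,\alpha)\le C\chi(\rho)^2$, uniformly in $m\in\Sx$. On the other hand, let $M$ be the covariance matrix of $\rho$. Since $x\cdot Qy-1=(x-\pi)\cdot Q(y-\pi)$, we obtain from \eqref{e.gh} and \eqref{e.Bh} that
\begin{equation*}
\B(\alpha,\alpha)\ge C^{-1}\operatorname{tr}(QMQM)\ge C^{-1}\chi(\rho)^2,
\end{equation*}
where the second inequality uses that $Q$ is positive definite. By \eqref{e.Taylor}, we have $\mathcal R_t\le0$ for small $t$.

\step{3: an upper bound on the threshold}
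The matrix $P:=Q\diag(\pi)$ is stochastic, has positive entries, and is self-adjoint and positive definite on $L^2(\pi)$. Let $\phi$ be a unit eigenvector in $L^2(\pi)$ for the eigenvalue $\lambda$, and let $\beta:=1/\max_s|\phi_s|$. For $|u|\le\beta$, the point $x(u):=\pi\odot(\one+u\phi)$ lies in $\Sx$, and
\begin{equation*}
x(u)\cdot Qx(v)=1+\lambda uv,\qquad x(u)\cdot Q_\pi x(v)=1+\lambda^2uv.
\end{equation*}
Let $\rho\in\M_\pi$ give mass $\epsilon$ to $x(\beta)$ and mass $1-\epsilon$ to $x(-\beta\epsilon/(1-\epsilon))$. By \eqref{e.Bh}, as $\epsilon$ tends to zero,
\begin{equation*}
\B(\alpha,\alpha)=\epsilon^2h(\lambda\beta^2)+O(\epsilon^3),\qquad\B_\pi(\alpha,\alpha)=\epsilon^2h(\lambda^2\beta^2)+O(\epsilon^3).
\end{equation*}
The function $h(z)/z^2$ is strictly decreasing by \eqref{e.gh}. It follows from \eqref{e.necessary} that
\begin{equation}\label{e.upper.t}
t_*\le\frac{h(\lambda\beta^2)}{h(\lambda^2\beta^2)}<\frac1{\lambda^2}.
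\end{equation}

\step{4: absence of a phase transition at $t_*$}
By Propositions~\ref{p.upper} and~\ref{p.lower}, it suffices to show that every fixed point $\nu$ of $\Gamma_{t,0}$ satisfies $\mathcal R_t(\nu)\le0$ when $t$ is close to $t_*$. Suppose instead that there are $t_n\to t_*$ and fixed points $\nu_n$ of $\Gamma_{t_n,0}$ with $\mathcal R_{t_n}(\nu_n)>0$. Every subsequential limit of $\nu_n$ is a fixed point of $\Gamma_{t_*,0}$ that maximizes $\Par_{t_*,0}$. By Theorem~\ref{t.index}, the sequence $\nu_n$ converges to $\delta_\pi$.

Set $F_m(x):=(m\cdot Qx)f_0(T_mx)$. We have $\|F_m-F_\pi\|_{C^2(\Sx)}\le C|m-\pi|$ and $F_\pi(\pi)=0$. Since $P$ has norm $\lambda$ on the functions of mean zero in $L^2(\pi)$, we also have
\begin{equation*}
F_\pi(x)=\sum_s\pi_s\big((Qx)_s-1\big)^2\le\lambda^2f_0(x).
\end{equation*}
We integrate \eqref{e.dGamma}, with $f=f_0$, along the segment from $\delta_\pi$ to $\nu_n$. Using \eqref{e.chi}, we obtain
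\begin{equation*}
\chi(\nu_n)=\chi\big(\Gamma(t_n\nu_n)\big)\le t_n\chi(\nu_n)\int_0^1\int\big(\lambda^2+C|m-\pi|\big)\ud\Gamma\big(t_n(r\nu_n+(1-r)\delta_\pi)\big)(m)\ud r.
\end{equation*}
The double integral tends to $\lambda^2$ by the continuity of $\Gamma$. Since $\nu_n\ne\delta_\pi$, we have $\chi(\nu_n)>0$, and therefore $t_*\lambda^2\ge1$. This contradicts \eqref{e.upper.t}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.two}]
The matrix in \eqref{e.two} has eigenvalues $2c$ and $2\Delta$, and $Q\pi$ is a multiple of $\one$ only if $p=1/2$. The first claim thus follows from Theorem~\ref{t.explicit}. If $p=1/2$, then $d=c$, $\lambda=\theta$, $\phi=(1,-1)$ and $\beta=1$, so \eqref{e.tstar} follows from Theorem~\ref{t.explicit} and \eqref{e.upper.t}.

We now assume that $\theta\le1/2$ and normalize $c=1$. We must show that $\mathcal R_t\le0$ for $t=h(\theta)/h(\theta^2)$. We identify $x(u)\in\Sx$ with $u\in[-1,1]$, so that $\M_\pi$ becomes the set of probability measures with mean zero. The proof has two steps. We first bound the inner integral in \eqref{e.Taylor} by its value at $r=0$, and then we compare the resulting kernels pointwise.

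\step{1: a supporting line at $m=0$}
Write $a=\theta u$ and $b=\theta v$, so that $x(u)\cdot Q_mx(v)=1+m(a+b)+ab$. By \eqref{e.KL} and \eqref{e.gh},
\begin{equation}\label{e.Bm}
\B_m(\alpha,\alpha)=\iint a^2b^2\int_0^1(1-s)\frac{(1-m^2)^2}{D(m)}\ud s\ud\rho(u)\ud\rho(v),
\end{equation}
where
\begin{equation*}
D(m):=(1+ma)(1+mb)+sab(1-m^2)=A_0+A_1m+A_2m^2,
\end{equation*}
with $A_0=1+sab$, $A_1=a+b$ and $A_2=(1-s)ab$. The function $D$ is positive on $[-1,1]$, being a convex combination of $(1+ma)(1+mb)$ and $x(u)\cdot Q_mx(v)$. We have $|A_1|\le A_0$. Indeed, if $ab\ge0$, then $|A_1|\le2\theta\le1\le A_0$. If $ab<0$, then $|A_1|\le1+ab\le A_0$. Next,
\begin{equation*}
(A_0-A_1m)D(m)-A_0^2(1-m^2)^2=m^2\big(2A_0^2+A_0A_2-A_1^2-A_1A_2m-A_0^2m^2\big).
\end{equation*}
The last factor is concave in $m$. At $m=\pm1$, it equals $(A_0\mp A_1)D(\pm1)\ge0$, so it is non-negative on $[-1,1]$. This shows that
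\begin{equation*}
\frac{(1-m^2)^2}{D(m)}\le\frac1{A_0}-\frac{A_1}{A_0^2}\,m.
\end{equation*}
The term that is linear in $m$ integrates to zero against $\Gamma(t\rho_r)\in\M_\pi$. Combining \eqref{e.Bm} with \eqref{e.gh}, \eqref{e.Taylor} and \eqref{e.Bh}, we obtain
\begin{equation}\label{e.final}
\mathcal R_t(\rho)\le\frac t2\iint\big(t\,h(\theta^2uv)-h(\theta uv)\big)\ud\rho(u)\ud\rho(v).
\end{equation}

\step{2: pointwise comparison}
It remains to check that $h(\theta z)\ge t\,h(\theta^2z)$ for $z\in[-1,1]$. For $z\le0$, the monotonicity of $h(z)/z^2$ gives $h(\theta z)\ge\theta^{-2}h(\theta^2z)$, and $\theta^{-2}>t$. For $z>0$, the function
\begin{equation*}
\frac{h(z)}{zh'(z)}=1+\frac1z-\frac1{\log(1+z)}
\end{equation*}
is non-decreasing, because $\log(1+z)\le z/\sqrt{1+z}$. Hence $h(\theta z)/h(\theta^2z)$ is non-increasing on $(0,1]$, and it equals $t$ at $z=1$. The integrand in \eqref{e.final} is therefore non-positive, as required.
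\end{proof}

\end{document}
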